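# Noise-Scale Limits of Two-Timescale Hybrid Simulations with Applications to Heavy Ball Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almost sure convergence rates are derived for two-timescale stochastic approximations of hybrid systems that test a noisy fast state to decide when to jump. The setting has a dwell time, nondegenerate sub-Gaussian sampling noise, and step sizes $h_{s,k}\sim c_sk^{-a}$ and $h_{f,k}\sim c_fk^{-b}$ with $0<b<a\le1$. The linearized fast and reduced dynamics are assumed exponentially stable, with $c_s$ large enough if $a=1$. On the event of convergence, the slow error, rescaled by the order $\sqrt{h_{f,k}\log k}$, is an asymptotic simulation of a deterministic hybrid inclusion whose flow set is eroded, and whose jump set is inflated, by explicit noise ellipsoids. In a scalar example with linear flow and jump maps, the cluster set of the rescaled error is computed exactly and excludes zero. Thus the decoupled rate of the smooth theory can fail. For the stochastic hybrid heavy ball algorithm with $a<1$, converging to a minimizer with nondegenerate Hessian and noise, the decoupled rate survives but the adaptive resets do not: the time between resets tends almost surely to the dwell time.

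## I. Introduction

This work studies the rate of convergence and the jump times of the two-timescale simulations of hybrid inclusions introduced by Crisafulli and Teel [1], who build on [2]. In [1], a fast state estimates a quantity that is observed only through noise, and the estimate is used to test membership in the flow and jump sets. The slow iterates then form an asymptotic simulation of a reduced system in which the test is exact. In reset algorithms, however, the equilibrium typically lies on the boundary of both sets, so the quantity being tested vanishes together with the estimation error. We ask which of the two eventually decides the jumps, and how this affects the rate of convergence.

Without jumps, the fast step size does not affect the rate of the slow iterates in the smooth stable case. This *decoupling* was proved for linear recursions in [3] and for smooth ones in [4], where the slow error is almost surely $O(\sqrt{h_{s,k}\log\sum_{i\le k}h_{s,i}})$. A functional limit theorem is given in [5]. Decoupling is known to fail when the slow drift is not sufficiently close to linear [6], [7]. Almost sure upper bounds for projected recursions appear in [8], and a small-noise expansion for a system with state-dependent impulses appears in [9]. None of these works treats jumps triggered by a fast state, and [1], [2] describe limit sets but not rates.

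The results here hold on the event of convergence, for polynomial step sizes, a dwell time, and nondegenerate sub-Gaussian noise.

1. If the linearized fast and reduced dynamics are exponentially stable, the slow error is $O(\sqrt{h_{f,k}\log k})$. At this scale it is an asymptotic simulation of an explicit hybrid inclusion, which in general differs from the reduced system (Theorem 1).
2. If, in addition, the slow reset does not depend on the fast state to first order, each jump can be assigned a cost, and a recurring pattern of jumps costs at most $1-a$. A converse holds under strict inequalities, from frequently visited states (Theorem 2).
3. The rate in Theorem 1 is attained, with exact constants, in an example whose slow update is linear and contains neither the fast state nor any noise (Proposition 2).
4. For the heavy ball simulator of [1], with $a<1$ and a nondegenerate minimizer, the resets become asymptotically periodic (Theorem 3).

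Spurious triggering by measurement noise is familiar in event-triggered control [10], [11], and overly frequent adaptive restarts under inexact gradients were reported in [12]. The proofs draw on several earlier ideas: ellipsoidal concentration around a slow manifold [13], the gap between upper and lower limits of maximal increments [14], cluster sets described by an action bound [15], homogeneous approximation of hybrid systems [16], and boundedness through rescaling [17]. The three theorems are proved in the Appendix.

*Notation:* For $c\in\mathbb R$, $[c]_+:=\max\{c,0\}$, and $\inf\emptyset:=\infty$. We write $u_k\sim v_k$ if $u_k/v_k\to1$, and $u_k\asymp v_k$ if this ratio is eventually bounded away from $0$ and $\infty$. A random vector $X$ is *$\mu$-sub-Gaussian* if $\mathbb E\exp\langle\lambda,X\rangle\le\exp(\mu^2|\lambda|^2/2)$ for all $\lambda$. The *tangent cone* of a set $S$ at the origin is the closed set $S_0$ of all limits of $x_i/\rho_i$ with $x_i\in S$ and $\rho_i\downarrow0$.

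## II. Hybrid Inclusions and Asymptotic Simulations

A hybrid inclusion $\mathcal H=(C,F,D,G)$ flows according to $\dot x\in F(x)$ on $C$ and jumps according to $x^+\in G(x)$ on $D$. Solutions are understood as in [18]. The *hybrid basic conditions* require that $C$ and $D$ be closed, that $F$ and $G$ be outer semicontinuous and locally bounded, that $F$ have nonempty convex values on $C$, and that $G$ have nonempty values on $D$.

A hybrid sequence $\phi$ is indexed by the number $k$ of flow steps and the number $j$ of jumps. Those considered here take infinitely many flow steps and jump at most once for each $k$. We write $k_1<k_2<\cdots$ for the *jump indices*, and $\phi_k^-$ and $\phi_k$ for the values before and after the jump at $k$. If $k$ is not a jump index, then $\phi_k^-=\phi_k$. For such sequences, the definition in [2] reads as follows.

**Definition 1.** Let $h_k>0$, $h_k\to0$, and $t_k:=\sum_{i=1}^kh_i\to\infty$. The pair $(\phi,\{h_k\})$ is an *asymptotic simulation* of $\mathcal H$ if $\phi$ is bounded and the following hold.

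1. There is a bounded sequence $\{f_k\}$ such that every accumulation point $(x,f)$ of $(\phi_k,f_k)$ satisfies $x\in C$ and $f\in F(x)$, and, for each $L>0$,
$$\lim_{n\to\infty}\ \max_{k:\,0<t_k-t_n\le L}\Big|\sum_{i=n}^{k-1}\big(\phi^-_{i+1}-\phi_i-h_{i+1}f_i\big)\Big|=0.\tag{1}$$
2. Every accumulation point $(x,x')$ of $(\phi^-_{k_j},\phi_{k_j})$ satisfies $x\in D$ and $x'\in G(x)$.

**Proposition 1** ([2, Thm. 5.1]). *If $\mathcal H$ satisfies the hybrid basic conditions, then the $\omega$-limit set of an asymptotic simulation of $\mathcal H$ is nonempty, compact, weakly invariant, and internally chain transitive for $\mathcal H$.*

## III. Two-Timescale Simulations at the Noise Scale

### A. Two-Timescale Simulator

Let $x=(z,\xi)$ consist of a slow state $z\in\mathbb R^{n_s}$ and a fast state $\xi\in\mathbb R^{n_f}$. Let $\mathcal C$ and $\mathcal D$ be closed sets whose union is $\mathbb R^{n_s+n_f}$. As in the example of [1], a timer $\tau\in[0,2T]$ with rate $\vartheta(\tau):=\min\{1,2-\tau/T\}$ enforces a dwell time $T>0$. Consider the simulator

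$$
\begin{aligned}
&x\in\mathcal C\ \text{ or }\ \tau\le T &&\begin{cases}z^+=z+h_s^+\big(F_s(x)+M_s(x,y^+)\big)\\ \xi^+=\xi+h_f^+\big(F_f(x)+M_f(x,y^+)\big)\\ \tau^+=\tau+h_s^+\vartheta(\tau)\end{cases}\\
&x\in\mathcal D\ \text{ and }\ \tau\ge T &&\quad(x^+,\tau^+)=(G(x),0).
\end{aligned}\tag{2}
$$

The maps are single-valued and measurable. The step from $k$ to $k+1$ uses $h_{s,k+1}$, $h_{f,k+1}$, and the sample $y_{k+1}$ from an i.i.d. sequence. A *solution* may choose in any way between flowing and jumping when both are allowed, provided that the state and the choice at index $k$ are measurable with respect to $\mathcal F_k:=\sigma(y_1,\dots,y_k)$. Fix a solution and let
$$\widehat\Omega:=\{x_k\to0\text{ and }x_k^-\to0\}.$$

**Assumption 1.** The step sizes are positive and deterministic, $h_{s,k}\le T$, and $h_{s,k}\sim c_sk^{-a}$, $h_{f,k}\sim c_fk^{-b}$, where $c_s,c_f>0$ and $0<b<a\le1$.

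From now on, $t_k:=\sum_{i=1}^kh_{s,i}$ is the slow time and $\sigma_j:=t_{k_j}-t_{k_{j-1}}$ is the time between jumps. The timer stays in $[0,2T]$, and $\sigma_j\ge T$. After a jump, the timer exceeds $T$ exactly when the slow time elapsed since that jump exceeds $T$.

**Assumption 2.** The maps $F_s$, $F_f$, and $G$ vanish at the origin and are differentiable there, and $B:=\partial_\xi F_f(0)$ is Hurwitz. With $M:=(M_s,M_f)$, the vector $M(0,y_1)$ is sub-Gaussian. For small $x$, the vector $M(x,y_1)-M(0,y_1)$ is $\mu(x)$-sub-Gaussian, where $\mu(x)\to0$ as $x\to0$. The covariance $\Sigma$ of $M_f(0,y_1)$ is positive definite.

### B. Noise-Scale System

Let $G_s$ be the slow component of $G$. Define $A_1$, $A_2$, $\Lambda$, and $J$ by
$$F_s(x)=A_1z+A_2\xi+o(|x|),\qquad F_f(x)=B(\xi-\Lambda z)+o(|x|),\qquad G_s(x)=Jx+o(|x|).$$
Let $A:=A_1+A_2\Lambda+\nu I$, where $\nu:=0$ if $a<1$ and $\nu:=b/(2c_s)$ if $a=1$. Let $P$ solve $BP+PB^\top+\Sigma=0$, and put
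$$Q(e):=e^\top P^{-1}e,\qquad\alpha:=a-b,\qquad\beta:=1-b.$$
The *noise scale* is $r_k:=\sqrt{2c_fk^{-b}\log k}$ for $k\ge2$, with $r_0=r_1:=1$. The rescaled slow error is $Z_k:=z_k/r_k$.

For $c,c'\ge0$, let $\mathcal H_{c,c'}$ be the hybrid inclusion on $\mathbb R^{n_s}\times[0,2T]$ given by

$$
\begin{aligned}
&z\in C_c\ \text{ or }\ \tau\le T&&\quad\dot z=Az,\quad\dot\tau=\vartheta(\tau)\\
&G_{c'}(z)\ne\emptyset\ \text{ and }\ \tau\ge T&&\quad z^+\in G_{c'}(z),\quad\tau^+=0,
\end{aligned}\tag{3}
$$

where, in terms of the tangent cones $\mathcal C_0$ and $\mathcal D_0$,

$$
\begin{aligned}
C_c&:=\{z:(z,\Lambda z+e)\in\mathcal C_0\text{ for every }e\text{ with }Q(e)\le c\},\\
G_{c'}(z)&:=\{J(z,\Lambda z+e):Q(e)\le c',\ (z,\Lambda z+e)\in\mathcal D_0\}.
\end{aligned}
$$

Since the cones are closed and the ellipsoids are compact, $\mathcal H_{c,c'}$ satisfies the hybrid basic conditions. Apart from the term $\nu I$, the system $\mathcal H_{0,0}$ is the reduced system of [1] formed from the linearized data. We call $\mathcal H_{\alpha,\beta}$ the *noise-scale system*.

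**Assumption 3.** There are $K_0,\gamma_0>0$ such that every solution of $\mathcal H_{0,0}$ satisfies $|z(t,j)|\le K_0\exp(-\gamma_0t)|z(0,0)|$.

No stability is assumed for $\mathcal H_{\alpha,\beta}$. In Section IV, the set $\{z=0\}$ repels its solutions.

**Theorem 1.** *Let Assumptions 1–3 hold. Almost surely on $\widehat\Omega$, the pair $((Z,\tau),\{h_{s,k}\})$ is an asymptotic simulation of $\mathcal H_{\alpha,\beta}$. In particular,*
$$|z_k|=O\big(\sqrt{h_{f,k}\log k}\big),$$
*and the $\omega$-limit set of $(Z,\tau)$ is nonempty, compact, weakly invariant, and internally chain transitive for $\mathcal H_{\alpha,\beta}$.*

**Remark 1.** The following heuristic explains the two ellipsoids. One unit of slow time contains about $k^\alpha$ nearly independent values of $\xi-\Lambda z$, and each is near $r_ke$ with probability about $k^{-Q(e)}$. The flow map averages these values, but a single one can force a jump. Every $e$ with $Q(e)<\alpha$ is therefore tested in every late time interval. Values with $\alpha<Q(e)<\beta$ are tested rarely, but infinitely often.

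### C. Jump Times

Theorem 1 does not say how many of the rare jumps can occur close together. To describe this, suppose that $J(z,\xi)=J_0z$ for a matrix $J_0$, and define the *margins*
$$m_C(z):=\inf\{Q(e):(z,\Lambda z+e)\notin\mathcal C_0\},\qquad m_D(z):=\inf\{Q(e):(z,\Lambda z+e)\in\mathcal D_0\}.$$

**Definition 2.** An *itinerary* is a point $(\bar z,s_1,\dots,s_N)\in\mathbb R^{n_s}\times[T,\infty)^N$. Its arcs are
$$\psi_1(s):=\exp(As)\bar z,\qquad\psi_{i+1}(s):=\exp(As)J_0\psi_i(s_i).$$
It is *realized* by a sample path if it is an accumulation point of $(Z_{k_j},\sigma_{j+1},\dots,\sigma_{j+N})$ as $j\to\infty$. A point $\bar z$ is *frequent* for the sample path if, for each neighborhood $O$ of $\bar z$,
$$\limsup_{t\to\infty}\ t^{-1}\#\{j:t_{k_j}\le t,\ Z_{k_j}\in O\}>0.$$

By compactness, a frequent point exists whenever $Z$ is bounded, there are infinitely many jumps, and $\{\sigma_j\}$ is bounded.

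**Theorem 2.** *Let Assumptions 1–3 hold, with $J(z,\xi)=J_0z$. Almost surely on $\widehat\Omega$, the following statements hold for all itineraries.*

*(i) If an itinerary is realized, then $m_C(\psi_i(s))\ge\alpha$ for all $i$ and $T<s<s_i$, and*
$$\sum_{i=1}^N\big[m_D(\psi_i(s_i))-\alpha\big]_+\le1-a.$$

*(ii) An itinerary is realized if $\bar z$ is frequent, $m_D(\psi_i(s))>\alpha$ for all $i$ and $T\le s<s_i$, and*
$$\sum_{i=1}^N\big[m_C(\psi_i(s_i))-\alpha\big]_+<1-a.$$

When $m_C=m_D$ and $\bar z$ is frequent, the two conditions differ only in boundary cases, which are not decided here. Part (ii) is vacuous for $a=1$.

## IV. Example: Loss of Decoupling

Let $z$ and $\xi$ be scalars, let $y_k$ be uniform on $\{-1,1\}$, and let $T=1/2$. With the timer of (2), consider

$$
\begin{aligned}
&|\xi|\le|z|\ \text{ or }\ \tau\le T&&\quad z^+=z-h_s^+z,\quad\xi^+=\xi+h_f^+(y^+-\xi)\\
&|\xi|\ge|z|\ \text{ and }\ \tau\ge T&&\quad z^+=2z,\quad\xi^+=\xi.
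\end{aligned}\tag{4}
$$

The reduced system is $\dot z=-z$, and it cannot jump unless $z=0$. Without noise and with $\xi_0=0$, the iterates $z_k$ decay faster than any power of $k$ when $a<1$.

**Proposition 2.** *Let Assumption 1 hold with $a<1$, and let $z_0\ne0$. Put $\theta:=4\exp(-1)$, and let $\lambda^*>\alpha$ be the unique solution of*
$$\sum_{i=0}^\infty\big[\lambda^*\theta^{-i}-\alpha\big]_+=1-a.$$
*For every solution of (4), almost surely, the set of accumulation points of $|z_k|/\sqrt{h_{f,k}\log k}$ is the interval $[\sqrt{a-b},\,2\sqrt{\lambda^*}]$.*

*Proof.* Assumptions 2 and 3 hold with $A=B=-1$, $\Lambda=0$, $Q(e)=2e^2$, and $m_C(z)=m_D(z)=2z^2$. The first assertion of Lemma A.1 gives $\xi_k\to0$ almost surely. Since $|z|\le2|\xi|$ after each jump and $z$ decays between jumps, $\mathbb P(\widehat\Omega)=1$.

There are infinitely many jumps. Otherwise $(Z_k,\tau_k)$ would tend to $(0,2T)$, which is not in the flow set of $\mathcal H_{\alpha,\beta}$. The levels $\lambda_j:=2(Z^-_{k_j})^2$ are positive, are bounded by Theorem 1, and satisfy
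$$\lambda_{j+1}=4\exp\big(-(2+o(1))\sigma_{j+1}\big)\lambda_j\le(\theta+o(1))\lambda_j.\tag{5}$$

Fix $\eta\in(0,\alpha)$ and let $j$ be large. If $\sigma_{j+1}\le0.55$, then (5) gives $\lambda_{j+1}\ge1.3\lambda_j$. If $\sigma_{j+1}>0.55$, the flow condition in Theorem 1, applied at the index $k_{j+1}-1$, gives $\lambda_{j+1}\ge\alpha-\eta$. Hence $\liminf_j\lambda_j\ge\alpha$. By (5), $\{\sigma_j\}$ is bounded. There is therefore a frequent point $\bar z$, and $2\bar z^2\ge4\alpha$.

Let $\bar\lambda:=\limsup_j\lambda_j$. For each $N$, compactness gives a realized itinerary with $N$ jumps whose last level is $\bar\lambda$. By (5), its level $i$ jumps earlier is at least $\bar\lambda\theta^{-i}$. Theorem 2(i) then gives $\bar\lambda\le\lambda^*$.

Conversely, take $\lambda\in(\alpha,\lambda^*)$, and let $N$ be the least integer with $\lambda\theta^{-N}\le\alpha$. Consider the itinerary from $\bar z$ whose successive pre-jump levels are
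$$\alpha,\quad\lambda\theta^{-(N-1)},\quad\dots,\quad\lambda\theta^{-1},\quad\lambda.$$
Its first two flow times are at least $T$, and the others equal $T$. It satisfies the conditions of Theorem 2(ii), so it is realized. Thus $\liminf_j\lambda_j=\alpha$ and $\limsup_j\lambda_j=\lambda^*$.

Finally, $|z_k|/\sqrt{h_{f,k}\log k}\sim\sqrt2|Z_k|$. For large $k$, $|Z_k|$ doubles at jumps and decreases in vanishing steps between them. Its accumulation points therefore fill the stated interval. ∎

The error in (4) thus exceeds the decoupled rate by a factor of order $k^{(a-b)/2}$ at all large $k$. The proof also shows that $\alpha$ cannot be increased in Theorem 1. If $\beta\le\theta\alpha$, then $\lambda^*=\beta$, so $\beta$ cannot be decreased either.

## V. Example: Stochastic Hybrid Heavy Ball

Let $\Psi=\frac1{N_\Psi}\sum_{i=1}^{N_\Psi}\Psi_i$, with each $\Psi_i:\mathbb R^d\to\mathbb R$ continuously differentiable. Let $y_k$ be uniform on $\{1,\dots,N_\Psi\}$ and let $\kappa>0$. With the timer of (2), the simulator proposed in [1] for the algorithm of [19] is

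$$
\begin{aligned}
&\langle\xi,p\rangle\le0\ \text{ or }\ \tau\le T&&\begin{cases}q^+=q+h_s^+p\\ p^+=p-h_s^+(\kappa p+\xi)\\ \xi^+=\xi+h_f^+\big(\nabla\Psi_{y^+}(q)-\xi\big)\end{cases}\\
&\langle\xi,p\rangle\ge0\ \text{ and }\ \tau\ge T&&\quad(q^+,p^+,\xi^+)=(q,0,\xi).
\end{aligned}\tag{6}
$$

**Assumption 4.** The point $q^*$ satisfies $\nabla\Psi(q^*)=0$. The Hessian $H:=\nabla^2\Psi(q^*)$ exists, and both $H$ and $\Sigma:=\frac1{N_\Psi}\sum_i\nabla\Psi_i(q^*)\nabla\Psi_i(q^*)^\top$ are positive definite.

Take $z:=(q-q^*,p)$, so that $\widehat\Omega$ is the event that $(q,p,\xi)\to(q^*,0,0)$. If $\Psi$ has compact sublevel sets, a globally Lipschitz gradient, and no other critical point, the analysis in [1, Sec. V] shows that almost every bounded sample path belongs to $\widehat\Omega$.

**Theorem 3.** *Let Assumptions 1 and 4 hold, with $a<1$. For every solution of (6), almost surely on $\widehat\Omega$:*

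*(i) $|q_k-q^*|+|p_k|=O(\sqrt{h_{s,k}\log k})$.*

*(ii) There are infinitely many resets, and $\sigma_j\to T$. In particular, the $\omega$-limit set of $(q,p,\tau)$ is $\{q^*\}\times\{0\}\times[0,T]$.*

**Remark 2.** The deterministic algorithm, in which $\xi=\nabla\Psi(q)$, can behave quite differently. Let $\Psi$ be quadratic with $\kappa^2\ge4\|H\|$, and start from $q\ne q^*$, $p=0$, $\tau=0$. Each mode decays monotonically, so $\langle\nabla\Psi(q),p\rangle<0$ for all $t>0$ and there is never a reset. By Theorem 3, the simulator eventually resets almost as soon as the timer permits. This is consistent with [1], because at $(q,p)=(q^*,0)$ the reduced system allows any reset time from $T$ onward.

## Appendix

The three lemmas below use only Assumptions 1 and 2. Unless stated otherwise, $K$ is a finite constant that may change from line to line and may depend on the sample path and on a fixed horizon $L$. Put
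$$\varepsilon_k:=h_{s,k}/h_{f,k},\qquad\tilde r_k:=\sqrt{c_sk^{-a}\log k}\asymp\sqrt{\varepsilon_k}\,r_k.$$
If $|t_k-t_n|\le L$, then $k\asymp n$. A slow-time interval of fixed length near $t_n$ contains $\asymp n^a$ indices.

Let $\Pi_{k,i}:=(I+h_{f,k}B)\cdots(I+h_{f,i+1}B)$, with $\Pi_{k,k}:=I$. Since $B$ is Hurwitz, there is $\gamma>0$ for which the first bound below holds. The other three follow by summation, splitting the last sum at $k/2$:

$$
\begin{gathered}
\|\Pi_{k,i}\|\le K\exp\Big(-\gamma\sum_{l=i+1}^kh_{f,l}\Big),\qquad\sum_{i\le k}h_{f,i}\|\Pi_{k,i}\|\le K,\\
\sum_{k\ge i}h_{f,k+1}\|\Pi_{k,i}\|\le K,\qquad\sum_{i\le k}h_{f,i}^2\|\Pi_{k,i}\|^2\le Kh_{f,k}.
\end{gathered}\tag{7}
$$

Define $v_i:=M_f(x_{i-1},y_i)-\varepsilon_i\Lambda M_s(x_{i-1},y_i)$ and $v_i^0:=M_f(0,y_i)$, and let
$$w_k:=\sum_{i=1}^kh_{f,i}\Pi_{k,i}v_i,\qquad w^0_k:=\sum_{i=1}^kh_{f,i}\Pi_{k,i}v^0_i,\qquad W_k:=\frac{w_k}{r_k}.$$

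We approximate $W$ by variables with finite memory. Starting from a large integer, generate a *grid* by iterating $g\mapsto g+\lceil g^b/\log g\rceil$. Let $g(k)$ be the last grid point not exceeding $k$. With $\ell_g:=\lceil g^b\log g\rceil$, put
$$V_g:=r_g^{-1}\sum_{i=g-\ell_g+1}^gh_{f,i}\Pi_{g,i}v_i^0.$$
The following facts are direct consequences of Assumption 1.

- Both $t_k-t_{g(k)}$ and $t_g-t_{g-\ell_g}$ tend to zero.
- The sum of $g^{-c}$ over the grid is finite for $c>\beta$.
- A slow-time interval of fixed length near $t_n$ contains $n^{\alpha+o(1)}$ grid points. One can select $n^{\alpha-o(1)}$ of them for which the index ranges $(g-\ell_g,\,g+1/h_{f,g}]$ are disjoint.

**Lemma A.1.** *Almost surely, $w_k^0=O(r_k)$. Almost surely on $\widehat\Omega$, $w_k-w_k^0=o(r_k)$ and $W_k-V_{g(k)}\to0$. Moreover, almost surely on $\widehat\Omega$, for each $L>0$ and each of the choices $\rho=r$ and $\rho=\tilde r$,*
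$$\max_{k:\,0<t_k-t_n\le L}\Big|\sum_{i=n+1}^k\frac{h_{s,i}}{\rho_i}\big(A_2w_{i-1}+M_s(x_{i-1},y_i)\big)\Big|=O(\tilde r_n/\rho_n).\tag{8}$$

*Proof.* Suppose that $X_i$ is $\mathcal F_i$-measurable and conditionally $\mu$-sub-Gaussian given $\mathcal F_{i-1}$. Suppose also that, for each $n$, we are given $O(n^2)$ finite sequences $\{L_i\}$ of deterministic matrices. By the Chernoff bound and the Borel–Cantelli lemma, almost surely for all large $n$, each of them satisfies
$$\Big|\sum_iL_iX_i\Big|\le K\mu\Big(\log n\sum_i\|L_i\|^2\Big)^{1/2},\tag{9}$$
where $K$ depends only on the dimensions. Together with (7), this gives $w_k^0=O(r_k)$.

Given $\mu>0$, Assumption 2 provides $\eta>0$ such that $(v_i-v_i^0)\mathbf 1\{|x_{i-1}|\le\eta,\ i\ge1/\eta\}$ is conditionally $\mu$-sub-Gaussian. On $\widehat\Omega$, the indicator removes finitely many terms, whose contribution to $w_k-w_k^0$ is $o(r_k)$ by (7). Applying (9) and letting $\mu\to0$ along a sequence gives $w_k-w_k^0=o(r_k)$.

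For $g=g(k)$, we have $\sum_{i=g+1}^kh_{f,i}=O(1/\log k)$. Hence (9) gives
$$w_k^0-w_g^0=\sum_{i=g+1}^kh_{f,i}(Bw_{i-1}^0+v_i^0)=O(r_k/\log k)+O(\sqrt{h_{f,k}})=o(r_k).$$
Also $w_g^0-r_gV_g=\Pi_{g,g-\ell_g}w^0_{g-\ell_g}=o(r_g)$, and $r_g\sim r_k$. Thus $W_k-V_{g(k)}\to0$.

For (8), substitute $w_{i-1}=\Pi_{i-1,n}w_n+\sum_{l=n+1}^{i-1}h_{f,l}\Pi_{i-1,l}v_l$. By (7), the terms containing $w_n$ contribute $O(\varepsilon_nr_n/\rho_n)=o(\tilde r_n/\rho_n)$. What remains is a linear combination of $O(1/h_{s,n})$ vectors $v_l$ and $M_s(x_{l-1},y_l)$, with deterministic coefficients of norm $O(h_{s,n}/\rho_n)$. Truncating these vectors as above and applying (9) proves (8). ∎

**Lemma A.2.** *Fix a continuously differentiable $\varphi:[0,1]\to\mathbb R^{n_f}$ with $\varphi(0)=0$ such that $u:=\dot\varphi-B\varphi$ satisfies $\int_0^1u^\top\Sigma^{-1}u\,ds<\alpha$. Almost surely on $\widehat\Omega$, the following hold for all $\eta,L>0$ and $N\ge1$.*

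*(a) Suppose that indices $l_1<\dots<l_N$ tend to infinity, with $T\le t_{l_{i+1}}-t_{l_i}\le L$ and $W_{l_i}\to e_i$. Then $\sum_i[Q(e_i)-\alpha]_+\le1-a$. In particular, every accumulation point $e$ of $W$ satisfies $Q(e)\le\beta$.*

*(b) If $Q(e)\le\alpha$, then for all large $t$ there is $k$ with $t_k\in[t,t+\eta]$ and $|W_k-e|<\eta$.*

*(c) Let $\bar z$ be frequent, let $0=S_0<S_1<\dots<S_N$, and let $\sum_{i=1}^N[Q(e_i)-\alpha]_+<1-a$. Then there are infinitely many jump indices $n$ such that $|Z_n-\bar z|<\eta$ and:*

- *for each $i\ge1$, some $k$ satisfies $|t_k-t_n-S_i|<\eta$ and $|W_k-e_i|<\eta$;*
- *$Q(W_k)\le\alpha+\eta$ whenever $t_k-t_n\in[0,S_N]$ is at distance at least $\eta$ from $\{S_0,\dots,S_N\}$.*

*(d) For all large $t$, there is $n$ with $t_n\in[t,t+\eta]$ such that $|W_{n+l}-\varphi(lh_{f,n})|<\eta$ for $0\le l\le1/h_{f,n}$.*

*Proof.* We use the following case of the Gärtner–Ellis theorem [20, Thm. 2.3.6]. If $S$ is positive definite and
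$$\frac1{\log g}\log\mathbb E\exp\big(\log g\,\langle\lambda,X_g\rangle\big)\to\tfrac14\lambda^\top S\lambda\quad\text{for all }\lambda,\tag{10}$$
then $X_g$ satisfies a large deviation principle with speed $\log g$ and rate function $x^\top S^{-1}x$.

Near zero, the log moment generating function of $v_1^0$ is $\frac12\lambda^\top\Sigma\lambda+O(|\lambda|^3)$. For $X_g=V_g$, it is evaluated in (10) at arguments of size $O(\sqrt{h_{f,g}\log g})$, which tend to zero. Furthermore,
$$h_{f,g}^{-1}\sum_{i=g-\ell_g+1}^gh_{f,i}^2\Pi_{g,i}\Sigma\Pi_{g,i}^\top\to\int_0^\infty\exp(Bs)\Sigma\exp(B^\top s)\,ds=P,$$
since the left side is a Riemann sum whose tails are controlled by (7). Thus (10) holds with $S=P$. For all $c,\eta>0$ and all $e$, it follows that
$$\mathbb P(Q(V_g)\ge c)\le g^{-c+o(1)},\qquad\mathbb P(|V_g-e|<\eta)\ge g^{-Q(e)-o(1)}.\tag{11}$$
In each part it suffices to treat rational parameters and rational balls, so only countably many null sets are discarded. Lemma A.1 transfers the conclusions from $V$ to $W$.

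*(a)* After discarding the indices with $Q(e_i)\le\alpha$ and enlarging $L$, a violation gives rational $c_i\in(\alpha,Q(e_i))$ with $c:=\sum_i(c_i-\alpha)>1-a$. Consider grid tuples $g=g_1<\dots<g_N$ whose consecutive slow-time gaps lie in $[T/2,L+1]$. For each $g$ there are at most $g^{(N-1)\alpha+o(1)}$ such tuples, and for large $g$ the variables $V_{g_i}$ in a tuple are independent. By (11), the probability that some tuple satisfies $Q(V_{g_i})\ge c_i$ for all $i$ is at most $g^{-\alpha-c+o(1)}$. This is summable over the grid because $\alpha+c>\beta$. The Borel–Cantelli lemma excludes the violation.

*(b)* By approximation, assume $Q(e)<\alpha$. The probability that no grid point with $t_g\in[t_n,t_n+\eta/2]$ satisfies $|V_g-e|<\eta/2$ is at most
$$\big(1-n^{-Q(e)-o(1)}\big)^{n^{\alpha-o(1)}},$$
which is summable in $n$.

*(c)* The hypothesis forces $a<1$. Decrease $\eta$ so that it is smaller than $T$ and every $S_i-S_{i-1}$, and put $\delta:=\eta/4$. Fix a rational open ball $O$ of diameter less than $\eta$. Let $\mathcal G_m:=\sigma(y_i:t_i\le m\delta)$. Let $E_m\in\mathcal G_m$ be the event that some jump index $n$ satisfies $t_n\in((m-1)\delta,m\delta]$ and $Z_n\in O$. Let $E_m'$ be the intersection of the following $N+1$ events:

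- for $i=1,\dots,N$, some grid point satisfies $|t_g-m\delta-S_i|<\delta$ and $|V_g-e_i|<\eta/2$;
- $Q(V_g)<\alpha+\eta/2$ at every grid point for which $t_g-m\delta\in[0,S_N]$ is at distance at least $2\delta$ from $\{S_0,\dots,S_N\}$.

For large $m$, these events depend on disjoint sets of samples. All those samples have slow times in $(m\delta,(m+m_0)\delta]$, for a fixed integer $m_0$. Their indices are comparable to $\bar n:=m^{1/(1-a)}$.

By (11) and a union bound, the last event has probability tending to one. By (11) and the inequality $1-(1-x)^l\ge\frac12\min\{1,lx\}$, the $i$th event has probability at least $\bar n^{-[Q(e_i)-\alpha]_+-o(1)}$. Hence $\mathbb P(E_m')\ge m^{-c}$ for some $c\in(0,1)$ and all large $m$.

If $O$ contains a frequent point, the integers $m$ for which $E_m$ occurs have positive upper density. Then $\sum_m\mathbf 1_{E_m}\mathbb P(E_m')$ diverges, and so it diverges along some residue class modulo $m_0$. For large $m$,
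$$E_m\cap E_m'\in\mathcal G_{m+m_0},\qquad\mathbb P(E_m\cap E_m'\mid\mathcal G_m)=\mathbf 1_{E_m}\mathbb P(E_m').$$
Lévy's Borel–Cantelli lemma [21, Thm. 12.15] states that adapted events occur infinitely often, almost surely, on the set where their conditional probabilities have infinite sum. Applied to each residue class, it shows that $E_m\cap E_m'$ occurs infinitely often, almost surely on the event that $O$ contains a frequent point. Taking $O\ni\bar z$, every sufficiently late occurrence supplies an index $n$ as required.

*(d)* Put $Y_g(s):=r_g^{-1}\sum_{0<l\le s/h_{f,g}}h_{f,g+l}v^0_{g+l}$, and divide $[0,1]$ into $m$ equal intervals. The increments of $Y_g$ over these intervals are independent of each other and of $V_g$. Each satisfies (10) with $S=\Sigma/m$.

Consider the event that $|V_g|<1/m$ and that each increment is within $m^{-2}$ of the integral of $u$ over the same interval. By the large deviation lower bound and Jensen's inequality, its probability is at least $g^{-c-o(1)}$, where $c:=\int_0^1u^\top\Sigma^{-1}u\,ds<\alpha$. As in (b), it occurs at some grid point in every sufficiently late slow-time interval of length $\eta$.

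By (9), for all large $g$, the oscillation of $Y_g$ on each of the $m$ intervals is at most $Km^{-1/2}$. Here and below, $K$ is independent of $m$. At the selected grid points, therefore, $\sup_s|Y_g(s)-\int_0^su|\le Km^{-1/2}$. Now compare
$$\frac{w^0_{g+l}}{r_g}=\frac{w_g^0}{r_g}+\sum_{i=1}^lh_{f,g+i}B\frac{w^0_{g+i-1}}{r_g}+Y_g(lh_{f,g})$$
with $\varphi(s)=\int_0^s(B\varphi+u)$. Gronwall's inequality and Lemma A.1 give $|W_{g+l}-\varphi(lh_{f,g})|\le Km^{-1/2}+o(1)$, uniformly in $l\le1/h_{f,g}$. Taking $m$ large proves (d). ∎

The remaining arguments are pathwise. Fix a sample path in $\widehat\Omega$ for which Lemmas A.1 and A.2 hold. Define
$$\zeta_k:=\xi_k-\Lambda z_k-w_k,\qquad\Delta_k:=\zeta_k/r_k,\qquad R_k:=1+|Z_k|+|\Delta_k|,$$
and define their pre-jump versions using the same $w_k$. Then
$$x_k^-/r_k=\big(Z_k^-,\ \Lambda Z_k^-+W_k+\Delta_k^-\big).\tag{12}$$
Since $W$ is bounded, $|x_k|/r_k\le KR_k$. The remainders
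$$\delta_{s,k}:=F_s(x_k)-A_1z_k-A_2\xi_k,\qquad\delta_{f,k}:=F_f(x_k)-B(\xi_k-\Lambda z_k)-\varepsilon_{k+1}\Lambda F_s(x_k)$$
are $o(|x_k|)$. Call a pair $n<k$ a *stretch*, of duration $t_k-t_n$, if no jump index lies strictly between $n$ and $k$.

**Lemma A.3.** *Fix $0<\delta\le L$. Uniformly over stretches of duration at most $L$, as $n\to\infty$,*
$$R_k^-\le KR_n,\qquad\sum_{i=n}^{k-1}h_{s,i+1}|\Delta_i|=o(R_n),\qquad Z_k^-=\exp\big(A(t_k-t_n)\big)Z_n+o(R_n).\tag{13}$$
*If the duration is at least $\delta$, then also $\Delta_k^-=o(R_n)$.*

*If $a<1$ and both remainders are $o(|z_k|)$, the same conclusions hold when $Z$, $\Delta$, and $R$ are defined using $\tilde r$ instead of $r$, with an additional $O(1)$ term in the last estimate of (13).*

*Proof.* From (2), $\zeta^-_{i+1}=(I+h_{f,i+1}B)\zeta_i+h_{f,i+1}\delta_{f,i}$. Also $r_i/r_{i+1}=1+h_{s,i+1}(\nu+o(1))$. With $U_{i+1}:=(A_2w_i+M_s(x_i,y_{i+1}))/r_{i+1}$, we obtain

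$$
\begin{aligned}
Z^-_{i+1}&=Z_i+h_{s,i+1}\big(AZ_i+A_2\Delta_i+U_{i+1}+o(R_i)\big),\\
\Delta^-_{i+1}&=(I+h_{f,i+1}B)\Delta_i+h_{f,i+1}\,o(R_i).
\end{aligned}\tag{14}
$$

Let $R_k^*:=\max\{R_n,R^-_{n+1},\dots,R_k^-\}$. By (7), (8), and (14),
$$|\Delta_k^-|\le\|\Pi_{k,n}\|R_n+o(R_k^*),\qquad|Z_k^-|\le KR_n+K\sum_{i=n}^{k-1}h_{s,i+1}R_i^*.$$
Add these inequalities, take running maxima, and absorb the term $o(R_k^*)$. Gronwall's inequality gives $R_k^*\le KR_n$.

It follows that $|\Delta_k^-|\le(\|\Pi_{k,n}\|+o(1))R_n$. If the duration is at least $\delta$, then $\|\Pi_{k,n}\|\le K\exp(-\gamma\delta/\sup_{i>n}\varepsilon_i)\to0$. In all cases, (7) gives $\sum_ih_{s,i+1}\|\Pi_{i,n}\|\le K\sup_{i>n}\varepsilon_i$. This proves both assertions about $\Delta$.

By (8) and the second estimate of (13), the first line of (14) is an Euler scheme for $\dot z=Az$ whose perturbations have partial sums $o(R_n)$. A second application of Gronwall's inequality proves the last estimate of (13).

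Under the additional hypotheses, $\tilde r_i/\tilde r_{i+1}=1+o(h_{s,i+1})$, and (14) also holds with $\tilde r$ in place of $r$. The only change is that (8) gives $O(1)$ instead of $o(1)$. ∎

*Proof of Theorem 1.* We prove boundedness and then check the other conditions of Definition 1.

*Boundedness.* Near the origin, $|G(x)|\le K|x|$. Hence $R_k\le KR_k^-$ at late jumps. At most $1+L/T$ jumps occur within slow time $L$, so Lemma A.3 gives a constant $K_L\ge1$ such that, for large $n$,
$$R_k,\ R_k^-\le K_LR_n\quad\text{whenever }0<t_k-t_n\le L.\tag{15}$$
Choose $L>2$ such that $K_0K_1\exp(-\gamma_0(L-1))<1/2$. We claim that there is $\bar R$ such that, whenever $n\ge\bar R$ and $R_n\ge\bar R$, some $k>n$ satisfies $t_k-t_n\le L$ and $R_k\le R_n/2$.

Suppose that the claim fails along a sequence with $n\to\infty$ and $R_n\to\infty$. Pass to a subsequence on which the number of jumps in $(t_n,t_n+L]$ is constant and their times relative to $t_n$ converge. Let $n'$ be the index of the first such jump if its relative time tends to zero, and let $n':=n$ otherwise. By (15), $R_{n'}\le K_1R_n$, so we may also assume that $(Z_{n'}/R_n,\tau_{n'})$ converges.

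Apply Lemma A.3 to the successive stretches starting at $n'$. On each, $(Z/R_n,\tau)$ converges to a solution of $\dot\psi=A\psi$, $\dot\tau=\vartheta(\tau)$. At interior flow times, and at the jumps after $n'$, we have $\Delta_k^-/R_n\to0$ and $W_k/R_n\to0$. At those times, (12) gives
$$x_k^-/(r_kR_n)\to(\psi,\Lambda\psi).$$
Moreover, $r_kR_n\to0$, because $r_k\asymp r_n$, $x_n\to0$, and $w_n\to0$.

By the definition of the tangent cones, $(\psi,\Lambda\psi)\in\mathcal C_0$ at interior flow times with $\tau>T$. At jumps, $\tau\ge T$, $(\psi,\Lambda\psi)\in\mathcal D_0$, and the post-jump limit is $J(\psi,\Lambda\psi)$. The limit is therefore a solution of $\mathcal H_{0,0}$ with $|\psi(0,0)|\le K_1$. At an interior flow time in $(L-1,L)$, Assumption 3 gives $\lim R_k/R_n=|\psi|<1/2$. This contradiction proves the claim.

Start at a large index $n$. Move to the index supplied by the claim if $R_n\ge\bar R$, move to $n+1$ otherwise, and repeat. By (15), $R$ is bounded along the resulting indices. Their slow-time gaps are at most $L$, so (15) shows that $R_k$ and $R_k^-$ are bounded for all $k$.

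*Flows.* Take $f_k:=(AZ_k,\vartheta(\tau_k))$. Condition (1) follows from (14), (8), and the second estimate of (13), since each window contains a bounded number of jumps.

It remains to show that $(Z_k,\tau_k)\to(z,\tau)$ along a subsequence, with $\tau>T$, implies $z\in C_\alpha$. For large $k$ in this subsequence, there is no jump in $[t_k-T,t_k]$. Let $Q(e)\le\alpha$. By Lemma A.2(b), there are indices $l\le k$ with $t_k-t_l\to0$ and $W_l\to e$. Lemma A.3, applied from slow time approximately $t_k-T/2$, gives $\Delta_l\to0$ and $Z_l\to z$. Since $\tau_l\to\tau>T$, eventually $x_l\in\mathcal C$. By (12), $(z,\Lambda z+e)\in\mathcal C_0$. Hence $z\in C_\alpha$.

*Jumps.* Every late jump index $k$ ends a stretch of duration approximately $T/2$, so $\Delta_k^-\to0$ along the jump indices. Given a subsequence on which $Z_k^-\to z$, pass to a further one on which $W_k\to e$. Lemma A.2(a) gives $Q(e)\le\beta$. By (12), $x_k^-/r_k\to(z,\Lambda z+e)\in\mathcal D_0$, and therefore $Z_k\to J(z,\Lambda z+e)\in G_\beta(z)$. Also $\tau_k^-\ge T$ and $\tau_k=0$.

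This verifies Definition 1. Proposition 1 gives the assertion about the limit set. ∎

*Proof of Theorem 2.* By the preceding proof, $R$ is bounded, so the errors $o(R_n)$ in Lemma A.3 are $o(1)$. Also $Z_k=J_0Z_k^-+o(1)$ at jumps.

*(i)* Along a subsequence realizing the itinerary, $Z$ converges to $\psi_i$ on the $i$th stretch. For $T<s<s_i$, the limiting timer exceeds $T$. Theorem 1 gives $\psi_i(s)\in C_\alpha$, and hence $m_C(\psi_i(s))\ge\alpha$.

Pass to a further subsequence on which $W_{k_{j+i}}\to e_i$ for each $i$. By (12), $(\psi_i(s_i),\Lambda\psi_i(s_i)+e_i)\in\mathcal D_0$, so $m_D(\psi_i(s_i))\le Q(e_i)$. Lemma A.2(a) gives the required inequality.

*(ii)* Choose $e_1,\dots,e_N$ such that
$$\big(\psi_i(s_i),\Lambda\psi_i(s_i)+e_i\big)\notin\mathcal C_0,\qquad\sum_i[Q(e_i)-\alpha]_+<1-a.\tag{16}$$
For a sequence $\delta\downarrow0$, apply Lemma A.2(c) with $S_i:=s_1+\dots+s_i+i\delta$ and $\eta:=\delta/4$. This gives jump indices $n=k_j\to\infty$ with $Z_n\to\bar z$. We show by induction on $i$ that, along this sequence,
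$$t_{k_{j+i}}-t_n\le S_i+\delta/4\ \text{ eventually},\qquad\sigma_{j+i}\to s_i.\tag{17}$$

Assume (17) for the preceding jumps, if any. By Lemma A.3, $Z_{k_{j+i-1}}\to\psi_i(0)$. Let $l$ be the index supplied by Lemma A.2(c) near $t_n+S_i$, so that $W_l\to e_i$. The duration $t_l-t_{k_{j+i-1}}$ exceeds $s_i+\delta/2>T$ and tends to $s_i$.

If $k_{j+i}>l$ along a subsequence, then $\tau_l>T$, and so $x_l\in\mathcal C$. Lemma A.3 and (12) give $x_l/r_l\to(\psi_i(s_i),\Lambda\psi_i(s_i)+e_i)$, contradicting (16). Thus eventually $k_{j+i}\le l$. This proves the first part of (17) and shows that $\limsup\sigma_{j+i}\le s_i$.

Suppose that $\sigma_{j+i}\to s\in[T,s_i)$ along a subsequence. Then $t_{k_{j+i}}-t_n$ stays at a positive distance from $\{S_0,\dots,S_N\}$. By Lemma A.2(c), along a further subsequence, $W_{k_{j+i}}\to e$ with $Q(e)\le\alpha$. By (12), $(\psi_i(s),\Lambda\psi_i(s)+e)\in\mathcal D_0$. Hence $m_D(\psi_i(s))\le\alpha$, contrary to the hypothesis. This proves (17), and the itinerary is realized. ∎

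*Proof of Theorem 3.* The simulator (6) has the form (2), with $M_s=0$ and $M_f(x,y)=\nabla\Psi_y(q)-\nabla\Psi(q)$. Assumption 2 follows from Assumption 4, continuity of the $\nabla\Psi_i$, and Hoeffding's lemma. We have
$$B=-I,\qquad\Lambda z=H(q-q^*),\qquad A=\begin{bmatrix}0&I\\-H&-\kappa I\end{bmatrix}.$$

*(i)* The remainders are $\delta_{s,k}=0$ and
$$\delta_{f,k}=\nabla\Psi(q_k)-H(q_k-q^*)-\varepsilon_{k+1}Hp_k=o(|z_k|).$$
The second part of Lemma A.3 therefore applies.

Let $\|z\|_H^2:=\langle H(q-q^*),q-q^*\rangle+|p|^2$. Along $\dot z=Az$, its derivative is $-2\kappa|p|^2$, and $p$ cannot vanish on an interval unless $z=0$. Hence there is $c<1$ with $\|\exp(As)\|_H\le c$ for all $s\ge T/3$. A reset does not increase $\|z\|_H$ and does not change $\zeta$.

Since $\sigma_j\ge T$ and the step sizes vanish, all sufficiently late indices can be divided into consecutive stretches with durations in $[T/3,T]$. Put $X_k:=(\|z_k\|_H+|\zeta_k|)/\tilde r_k$. For each such stretch $n<k$, Lemma A.3 gives
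$$X_k\le(c+o(1))X_n+O(1).$$
Thus $X$ is bounded at the endpoints, and the first estimate of (13) bounds it between them. This proves (i). Since $\tilde r_k=o(r_k)$, it also gives
$$\xi_k/r_k=W_k+o(1).\tag{18}$$

*(ii)* Fix a smooth curve $\Gamma:[0,1]\to\mathbb R^d$ with $\Gamma(0)=\Gamma(1)=\dot\Gamma(0)=0$ that passes through $\pm\eta$ times each coordinate vector, for some $\eta>0$. After scaling the curve down, $\varphi:=\dot\Gamma$ satisfies the hypothesis of Lemma A.2.

Suppose that there are finitely many resets, or that $\limsup_j\sigma_j>T$. Then there are arbitrarily late slow-time intervals, of a fixed positive length, on which $\tau_k>T$. On these intervals there is no reset, and
$$\langle\xi_k,p_k\rangle\le0.\tag{19}$$
By Lemma A.2(d) and (18), these intervals contain blocks $\{n+l:0\le l\le1/h_{f,n}\}$, with $n\to\infty$, on which
$$\xi_{n+l}=r_n\big(\dot\Gamma(lh_{f,n})+o(1)\big)$$
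uniformly in $l$. Each block has slow duration $O(\varepsilon_n)$. Summing the recursion for $p$ gives, uniformly in $l$,
$$p_{n+l}=(1+o(1))p_n-\varepsilon_nr_n\big(\Gamma(lh_{f,n})+o(1)\big).$$

Put $\rho_n:=|p_n|+\varepsilon_nr_n$, and pass to a subsequence on which $p_n/\rho_n\to\pi$ and $\varepsilon_nr_n/\rho_n\to\mu$. Then $|\pi|+\mu=1$. Dividing (19) by $r_n\rho_n$ and taking limits gives
$$\langle\dot\Gamma(s),\pi-\mu\Gamma(s)\rangle\le0\quad\text{for all }s\in[0,1].$$
Thus $s\mapsto\langle\pi,\Gamma(s)\rangle-\frac\mu2|\Gamma(s)|^2$ is nonincreasing. It vanishes at both endpoints, so it is identically zero. Evaluating it at the prescribed points of $\Gamma$ gives $\pm\eta\pi_i=\mu\eta^2/2$ for both signs and every $i$. Hence $\pi=0$ and $\mu=0$, contradicting $|\pi|+\mu=1$.

There are therefore infinitely many resets, and $\limsup_j\sigma_j\le T$. Since $\sigma_j\ge T$, it follows that $\sigma_j\to T$. Between resets, the timer rises from $0$ to $T+o(1)$ in vanishing steps, which gives the stated $\omega$-limit set. ∎
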